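# Adaptive Wavelet Estimation Without Local Harm: A Stein Effect on All Intervals of Logarithmic Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether an adaptive estimator can improve on the raw data locally, whatever the underlying function. The noise is Gaussian with known variance. For an arbitrary family of overlapping blocks, each with at least three coordinates, we give an explicit James–Stein rule that dominates the data on every block. When the blocks are long compared with the logarithm of the number of overlaps, the rule also satisfies a local oracle inequality.

A wavelet version improves on the maximum likelihood estimator of the projection $P_jf$ for every square integrable $f$, at every resolution $2^j\le n$, on every interval of length at least $C2^{-j}\log n$. It has the global and pointwise rates of BlockJS.

In equispaced regression the critical length is found exactly. If $c>2\beta/(1-\log 2)$, any estimator can be modified to dominate the data on all runs of at least $c\log n$ points, at a pointwise cost $o(n^{-\beta})$ over equicontinuous classes. If $c<2\beta/(1-\log 2)$, no estimator that dominates on all such runs has risk $O(n^{-\beta})$, even at $f=0$.

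**Keywords:** James–Stein Estimator; Local Domination; Overlapping Blocks; Oracle Inequality; Wavelet; Adaptivity.

**AMS Subject Classification:** Primary 62G08, Secondary 62C15, 62C20.

## 1 Introduction

The James–Stein estimator has smaller risk than the data for every value of the mean. This guarantee concerns the total risk, and part of the mean vector may be estimated much worse than before. In function estimation the parts are intervals, and the damage occurs where the function has a feature that the estimator mistakes for noise.

Cai (1999) proposed block thresholding as a link between normal decision theory and wavelet estimation. His BlockJS estimator applies a James–Stein rule with threshold $4.50524$ to blocks of $\log n$ coefficients, and is rate adaptive both globally and at a point. The guarantee of domination is lost along the way: on a single block the risk can approach $3.5$ times that of the data. Later work sharpened the asymptotic theory; see Cai and Low (2005), Johnstone and Silverman (2005), Zhang (2005) and Cai and Zhou (2009). Zhou and Hwang (2005) constructed thresholding rules that dominate the data in total risk.

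Decision theory offers two partial remedies for local harm. Efron and Morris (1972) and Stein (1981) limit the harm done to single coordinates. Brown (1975) and Shinozaki (1980) study domination under several quadratic losses at once. For example, it follows from Bock (1975) that $(1-c/\|y\|^2)y$ with $0<c\le 2(L-2)$ is minimax on every set of $L$ coordinates. So the existence of a locally dominating rule is classical. But in dimension $n$ this rule removes only a fraction $O(L/n)$ of the noise, while an adaptive function estimator has to remove nearly all of it.

In the present paper we show that local domination and adaptivity are compatible, and we find the interval length at which they become so. The method is to replace the blockwise shrinkage factors by a slowly varying envelope. The main results are as follows.

1. For any family of blocks of size at least three, the envelope rule with suitable constants dominates the data on each block. If the block size is large relative to the logarithm of the number of overlaps, the rule leaves only an exponentially small amount of noise where the signal is locally weak.

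2. The envelope has infinite range, and this is unavoidable. In a long enough sequence, the only rule of finite range that is minimax on all windows of a given length is the identity.

3. One wavelet estimator dominates the maximum likelihood estimator of $P_jf$ for all $f$, all $2^j\le n$ and all intervals of length at least $C2^{-j}\log n$. For smooth wavelets its derivatives do the same. It has the rates of BlockJS over Besov classes and over $L_2$-bounded local Hölder classes.

4. In equispaced regression we find the exact tradeoff between the rate of convergence, the interval length and the worst local risk. The constant $4.50524$ is one point of this tradeoff.

Several ingredients come from earlier work. Overlapping blocks appear in Cai and Silverman (2001), blocks across levels in Cai and Low (2005), and rules in which fine coefficients protect coarser ones in Autin (2008). Slowly varying envelopes are a familiar tool of analysis; see, for example, Tao (2001). The lower bound in Section 6 is a constrained risk argument in the tradition of Hodges and Lehmann (1952), Brown and Low (1996) and Cai and Low (2005).

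Section 2 fixes the wavelet notation and Section 3 treats the normal mean problem. Section 4 defines the wavelet estimator and states the domination theorem, and Section 5 gives its rates. Section 6 determines the critical length. Limitations are discussed in Section 7. All proofs are in Section 8.

## 2 Wavelets

Identify $[0,1)$ with the circle, so that intervals are arcs. Let $\phi$ and $\psi$ be the scaling function and wavelet of an orthonormal multiresolution analysis. We assume that both are bounded and supported in $[0,N]$, and that $\psi$ has $r\ge1$ vanishing moments. The constant function and the periodized wavelets $\psi_\nu$, where $\nu=(l,k)$, $l\ge0$ and $0\le k<2^l$, form an orthonormal basis. Put
$$x_\nu=k2^{-l},\qquad I_\nu=[x_\nu,\ x_\nu+N2^{-l}],$$
so that $\psi_\nu$ vanishes outside $I_\nu$. Let $P_j$ be the projection onto the constant and the levels $l<j$.

In Sections 4 and 5 we observe
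$$dY(t)=f(t)\,dt+n^{-1/2}dW(t),\qquad n=2^J,\quad f\in L_2. \tag{1}$$
We normalize the coefficients to have unit noise:
$$y_\nu=\sqrt n\int\psi_\nu\,dY=\theta_\nu+z_\nu,\qquad \theta_\nu=\sqrt n\,\langle f,\psi_\nu\rangle .$$
The linear wavelet estimator $P_jY$ is the maximum likelihood estimator of $P_jf$. It plays the role of the raw data at resolution $j$.

## 3 Oracle Inequality

### 3.1 Overlapping Blocks

Let $y=\theta+z$ with $z\sim N(0,\mathrm{Id}_n)$. Let $\mathcal A$ be any family of subsets of $\{1,\dots,n\}$, called blocks, which cover the index set and have at least $L$ elements each. Suppose that each block meets at most $\Delta$ blocks, itself included.

Let $d(i,B)$ be the least $d\ge0$ for which there are blocks $A_0,\dots,A_d$ with $i\in A_0$, $A_d=B$, and consecutive blocks intersecting. Put $d(i,B)=\infty$ if there is no such chain. For $\lambda>0$ and $\rho>1$ define the *envelope rule*
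$$\hat\theta_i=(1-g_i)y_i,\qquad g_i=g_i(y)=\min\Big\{1,\ \min_{B\in\mathcal A}\frac{\lambda|B|\,\rho^{d(i,B)}}{\|y_B\|^2}\Big\}. \tag{2}$$
For disjoint blocks this is the blockwise James–Stein rule of Cai (1999). In general, a block with large energy reduces the shrinkage around it, and its influence fades geometrically with distance. We measure the signal near $i$ in the same way:
$$a_i(\theta)=\max_{B\in\mathcal A}\rho^{-d(i,B)}\frac{\|\theta_B\|^2}{|B|}.$$
Write $H(u)=(u-1-\log u)/2$.

**Theorem 1 (Local Oracle Inequality)**

*(i) If $\lambda+4/L<2/\rho$, then*
$$E\|\hat\theta_A-\theta_A\|^2<|A|\qquad\text{for all }A\in\mathcal A\text{ and all }\theta\in\mathbb R^n .$$

*(ii) Suppose that $1<\mu<\lambda$ and $\rho^{(\mu-1)L/2-1}\ge2\Delta$. Put $\tau=(\sqrt\lambda-\sqrt\mu)^2$ and $\omega=2\mu\Delta e^{-LH(\mu)}$. Then*
$$E(\hat\theta_i-\theta_i)^2\le\theta_i^2+\omega\qquad\text{whenever }a_i(\theta)\le\tau .$$

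*Under the assumptions of both parts, for all $A\in\mathcal A$ and all $\theta$,*
$$\frac1{|A|}E\|\hat\theta_A-\theta_A\|^2\le\min\Big\{1,\ \tau^{-1}\max_{i\in A}a_i(\theta)+\omega\Big\}. \tag{3}$$

As $\rho\downarrow1$, the condition in (i) becomes the classical range $\lambda L<2(L-2)$. It is met by $\lambda=1/3$, $\rho=1.1$ for all $L\ge3$, and by $\lambda=3/2$, $\rho=1.1$ for all $L\ge13$. Part (ii) asks that $L$ exceed a multiple of $\log (2\Delta)$. The dimension $n$ does not enter either part. The blocks may be image patches, neighborhoods in a graph, or overlapping subgroups of a population.

**Remark:** Let $\mathcal A$ consist of all runs of $L,\dots,2L-1$ consecutive indices. Then $\Delta\le4L^2$. Every longer run is a disjoint union of blocks, so (i) holds on every run of at least $L$ indices.

### 3.2 Rules of Finite Range

One might hope to obtain (i) for runs by lowering the threshold of a blockwise rule, or by averaging over the positions of its blocks. The next theorem excludes all such repairs.

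**Theorem 2** *Let $L\ge2$. Suppose that an estimator $\hat\theta$ has risk at most $L$ on every run of $L$ consecutive indices, for every $\theta\in\mathbb R^n$. Suppose also that there are disjoint runs $U$ and $V$, each of $L-1$ indices, such that $\hat\theta_V$ does not depend on $y_U$. Then $\hat\theta=y$ almost everywhere.*

In particular, suppose that each $\hat\theta_i$ uses only observations within distance $R$ of $i$, and that $n\ge2L+R$. Unless $\hat\theta=y$, some run of length $L$ is harmed at some $\theta$. This covers term-by-term thresholding, block thresholding, their averages over block positions, and rules based on neighboring blocks.

## 4 Wavelet Shrinkage via the Envelope

The loss on an interval is not diagonal in the wavelet basis, and it involves all coarser levels. We therefore use blocks that extend across levels.

Fix $0<\delta\le1$. Let $L=2^{j_0}$ be the smallest power of two with
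$$L\ge2^{10}(N+1)\,\delta^{-4}J . \tag{4}$$
Thus $L\asymp\log n$. We assume throughout that $L\le n$.

For $j_0\le j\le J$, let $\mathcal D_j$ be the partition of the circle into half-open dyadic intervals of length $L2^{-j}$, which we call cells. For $D\in\mathcal D_j$ and $0\le i<j$, define a block and its excess energy by
$$B(i,D)=\{\nu=(l,k):\ i\le l<j,\ I_\nu\cap D\ne\emptyset\},\qquad X(i,D)=\sum_{\nu\in B(i,D)}(y_\nu^2-1).$$
For $0\le l<J$, the envelope at level $l$ is given by
$$\frac1{g_l(x)}=\max\Big\{1,\ \max_{(i,D):\,i\ge l}\ \frac{X(i,D)}{\delta L}\,e^{-2^l\,\mathrm{dist}(x,D)/L}\Big\}. \tag{5}$$
For $\nu=(l,k)$ put $g_\nu=g_l(x_\nu)$ and $\hat\theta_\nu=(1-g_\nu)y_\nu$. The coefficient of the constant function is not shrunk. We call
$$\hat f=\int_0^1dY+n^{-1/2}\sum_{l<J}\sum_k\hat\theta_{lk}\psi_{lk} \tag{6}$$
the *EnvelopeJS* estimator.

Its coefficients can be computed in $O(n)$ operations. Cumulative sums give all the $X(i,D)$. At level $l$, the maxima are passed down to the cells of $\mathcal D_J$, and (5) is evaluated by sweeps around the circle at cost $O(n/L+2^l)$.

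We now describe the losses under which EnvelopeJS dominates the data. Let $Q\ne0$ be a positive semidefinite matrix indexed by the constant and the levels $l<j$, where $j_0\le j\le J$. Let $\|Q\|$ be its operator norm. Call $Q$ an *$\varepsilon$-spread local loss* if

- there is an interval $I$ of length at most $2L2^{-j}$ such that $Q_{\nu\nu}=0$ whenever $I_\nu\cap I=\emptyset$, and
- the diagonal entries of $Q$ at level $j-1$ sum to at least $\varepsilon L\|Q\|$.

These matrices form a continuum, and they need not commute.

**Theorem 3** *There is an absolute constant $c_0>0$ such that, if $\delta\le c_0\varepsilon$, then*
$$E(\hat\theta-\theta)^TQ(\hat\theta-\theta)<\operatorname{tr}Q=E(y-\theta)^TQ(y-\theta)$$
*for every $\theta$ and every $\varepsilon$-spread local loss $Q$.*

**Corollary 1** *Let $m_0\ge0$, and suppose $\psi\in C^{m_0}$ if $m_0\ge1$. There is $\delta_0>0$, depending only on $\psi$ and $m_0$, such that for $\delta\le\delta_0$,*
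$$E\int_I\big[(P_j\hat f-P_jf)^{(m)}\big]^2<E\int_I\big[(P_jY-P_jf)^{(m)}\big]^2 . \tag{7}$$
*This holds for every $f\in L_2$, every $j_0\le j\le J$, every interval $I$ of length at least $L2^{-j}$, and every order of derivative $0\le m\le m_0$.*

Inequality (7) has no remainder term and assumes no smoothness of $f$.

**Remark:** Theorem 3 concerns only the coefficients, so it applies equally to the discrete wavelet transform of $n$ equispaced observations. With $j=J$, $m=0$ and sums in place of integrals, the proof of Corollary 1 shows that EnvelopeJS has smaller risk than the observations on every run of at least $L$ design points.

## 5 Optimality Of The EnvelopeJS Procedure

In this section $\delta$ is fixed, for instance as in Corollary 1.

### 5.1 Global Properties

Put $s=\alpha+1/2-1/p$. Let $B^\alpha_{p,q}(M)$ be the set of $f\in L_2$ for which the sequence $2^{ls}\big(\sum_k|\langle f,\psi_{lk}\rangle|^p\big)^{1/p}$, $l\ge0$, has $\ell_q$ norm at most $M$.

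**Theorem 4** *Let $\alpha,M>0$ and $0<q\le\infty$. If $2\le p\le\infty$, then*
$$\sup_{f\in B^\alpha_{p,q}(M)}E\|\hat f-f\|_2^2\le Cn^{-\frac{2\alpha}{1+2\alpha}} .$$
*If $0<p<2$ and $\alpha\ge1/p$, then*
$$\sup_{f\in B^\alpha_{p,q}(M)}E\|\hat f-f\|_2^2\le Cn^{-\frac{2\alpha}{1+2\alpha}}(\log n)^{\frac{2/p-1}{1+2\alpha}} .$$
*If $f$ is constant, then $\hat f$ is constant with probability at least $1-n^{-4}$.*

These are the rates proved for BlockJS. The first is the minimax rate (Donoho and Johnstone, 1998).

### 5.2 Local Adaptation

The infinite range of the envelope might be expected to spoil spatial adaptivity. It does not. Fix $t_0$ and $0<h_0<1/2$. Let $\Lambda^\alpha(M,t_0,h_0)$ consist of the $f$ with $\|f\|_2\le M$ for which there is a polynomial $T$ of degree less than $\alpha$ such that
$$|f(t_0+t)-T(t)|\le M|t|^\alpha,\qquad |t|\le h_0 .$$
Smoothness is required only at $t_0$.

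**Theorem 5** *For $0<\alpha\le r$ and all large $n$,*
$$\sup_{f\in\Lambda^\alpha(M,t_0,h_0)}E(\hat f(t_0)-f(t_0))^2\le C\Big(\frac{\log n}n\Big)^{\frac{2\alpha}{1+2\alpha}} .$$

This is the adaptive minimax rate at a point (Lepski, 1990; Brown and Low, 1996).

## 6 Choices of Interval Length and Threshold Level

We now ask how short the protected intervals can be. Consider
$$Y_i=f_i+z_i,\qquad f_i=f(i/n),\qquad i=1,\dots,n,$$
with independent standard normal errors. We allow the local risk to be up to $\kappa$ times that of the data, where $\kappa\ge1$. For $\beta>0$ put
$$c^*(\beta,\kappa)=\frac{\beta}{H(1+\kappa)}=\frac{2\beta}{\kappa-\log(1+\kappa)}. \tag{8}$$

**Theorem 6**

*(i) Let $c>c^*(\beta,\kappa)$. For all large $n$, every estimator $\tilde f$ has an explicit modification $\hat f$ such that*
$$\sum_{i\in A}E(\hat f_i-f_i)^2<\kappa|A|$$
*for every $f$ and every run $A$ of at least $c\log n$ points. Moreover, for every equicontinuous class $\mathcal F$ on $[0,1]$,*
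$$E(\hat f_i-f_i)^2\le E(\tilde f_i-f_i)^2+o(n^{-\beta}),$$
*uniformly in $i$, in $f\in\mathcal F$ and in $\tilde f$. The modification does not depend on $\mathcal F$.*

*(ii) Let $c<c^*(\beta,\kappa)$ and $1\le L_n\le c\log n$. Suppose that $\hat f$ has risk at most $\kappa L_n$ on every run of $L_n$ points, for every $f$. Then at $f=0$,*
$$n^\beta\cdot\frac1n\sum_iE\hat f_i^2\to\infty .$$

No regularity of $\tilde f$ is needed in (i). Take $\beta=\kappa=1$. Then domination on all runs of at least $6.52\log n$ points can be added to any estimator at a cost $o(1/n)$. Its squared error rates and exact asymptotic constants over equicontinuous classes are preserved, as long as those rates are no faster than $1/n$. The constant $6.52$ cannot be lowered below $2/(1-\log2)=6.517\ldots$.

Now take $\beta=1$ and runs of $\log n$ points. The equation $c^*=1$ reads $\lambda-\log\lambda-3=0$ with $\lambda=1+\kappa$, which is the equation defining the BlockJS threshold. Thus, among all estimators with mean squared error $O(1/n)$ at zero, the least possible worst-case inflation of risk on runs of $\log n$ points is asymptotically $4.50524-1$.

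**Remark:** Part (ii) has a counterpart in model (1), proved in Section 8. Suppose that an estimator satisfies (7) with $j=J$ and $m=0$ on all intervals of length $L_n/n$, where $1\le L_n\le c\log n$ and $c<c^*(\beta,1)$. Then $n^\beta E\|\hat f\|_2^2\to\infty$ at $f=0$. So the order $\log n$ of $L$ in Corollary 1 cannot be reduced by any estimator that converges at a polynomial rate.

## 7 Discussion

Block length $\log n$ was originally chosen to balance global against pointwise rates. Theorem 6 gives it a meaning that refers to no particular method. It is the order of the shortest interval on which an estimator converging at a polynomial rate can be guaranteed to improve on the data.

The results have limitations. They assume Gaussian noise of known variance. The constants in Theorem 1(i) are moderate, but those in (4) and Theorem 3 are chosen for ease of proof and are far too conservative for ordinary sample sizes. We make no claim about numerical performance. The exact constant in Theorem 6 concerns the finest resolution, and for all resolutions at once only the order of $L$ is determined. For $p<2$, Theorem 4 keeps the logarithmic factor of BlockJS. Finally, we do not know whether an estimator that is minimax on all runs of length $L$ can be admissible in total risk when $n$ is much larger than $L$.

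## 8 Proofs

We use Stein's identity $E\,z_ih(y)=E\,\partial_ih(y)$ for locally Lipschitz $h$ with integrable derivative (Stein, 1981). The gradient of a finite minimum or maximum of locally Lipschitz functions equals, almost everywhere, the gradient of a function attaining it. For a random variable, $\|\cdot\|_q$ denotes the $L_q$ norm.

**Lemma 1** *Under the assumptions on $\mu,\rho,L,\Delta$ in Theorem 1(ii), let $F_i$ be the event that $\|z_B\|^2>\mu\rho^{d(i,B)}|B|$ for some $B\in\mathcal A$. Then $E\,z_i^21_{F_i}\le\omega$.*

**Proof.** For $u\ge1$,
$$E\,z_i^21\{\|z_B\|^2>u|B|\}\le P(\chi^2_{|B|+2}>u|B|)\le u\,e^{-|B|H(u)} .$$
The first step is an equality if $i\in B$, and follows from independence otherwise. The second is Chernoff's bound with parameter $(1-1/u)/2$.

At most $\Delta^{d+1}$ blocks have $d(i,B)=d$. Also $H(\mu\rho^d)\ge H(\mu)+\frac12(\mu-1)d\log\rho$. Hence
$$E\,z_i^21_{F_i}\le\mu\Delta e^{-LH(\mu)}\sum_{d\ge0}\big(\Delta\rho^{1-(\mu-1)L/2}\big)^d\le\omega.\qquad\blacksquare$$

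**Proof of Theorem 1.** If $i,k\in A$, then $d(k,B)\le d(i,B)+1$ for every $B$, so $g_k\le\rho g_i$. Also $g_i\le\lambda|A|/\|y_A\|^2$ for $i\in A$. Therefore, for every $y$,
$$\sum_{i\in A}g_i^2y_i^2\le\lambda|A|\max_{i\in A}g_i\le\lambda\rho\sum_{i\in A}g_i . \tag{9}$$

The derivative $\partial_ig_i$ vanishes unless the minimum in (2) is attained by a block $B$ containing $i$. In that case $g_i=\lambda|B|/\|y_B\|^2$, and
$$-y_i\partial_ig_i=\frac{2g_iy_i^2}{\|y_B\|^2}\le\frac{2g_i^2y_i^2}{\lambda L}.$$
Stein's identity and (9) now give
$$E\|\hat\theta_A-\theta_A\|^2-|A|=E\sum_{i\in A}\big(g_i^2y_i^2-2g_i-2y_i\partial_ig_i\big)\le\Big[\rho\Big(\lambda+\frac4L\Big)-2\Big]E\sum_{i\in A}g_i .$$
Since $g_i>0$, this proves (i).

For (ii), note that $\hat\theta_i-\theta_i=(1-g_i)z_i-g_i\theta_i$. By convexity,
$$(\hat\theta_i-\theta_i)^2\le\theta_i^2+z_i^21\{g_i<1\}. \tag{10}$$
If $g_i<1$, then $\|y_B\|^2>\lambda\rho^{d(i,B)}|B|$ for some $B$. If also $a_i(\theta)\le\tau$, the triangle inequality shows that $F_i$ occurs. Lemma 1 gives (ii).

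Finally, (3) follows from (i) when $\max_{i\in A}a_i(\theta)>\tau$. Otherwise it follows from (ii), because $\|\theta_A\|^2\le|A|\max_{i\in A}a_i(\theta)$ and $\tau<1$. ∎

**Proof of Theorem 2.** We apply the admissibility argument of Blyth (1951) to one coordinate after another. Put $h=y-\hat\theta$. Let $E^s_\vartheta$ denote expectation when the coordinates of $\theta_U$ are independent $N(0,s^2)$ variables and the remaining coordinates equal a fixed vector $\vartheta$. Call an index $i$ *exhausted* if
$$\liminf_{s\to\infty}\ \inf_\vartheta E^s_\vartheta(\hat\theta_i-\theta_i)^2\ge1 .$$
Each $i\in U$ is exhausted, since its Bayes risk is $s^2/(1+s^2)$.

Suppose that $i\notin U$ lies in a run of length $L$ whose other members are exhausted. The risk bound on that run gives
$$\sup_\vartheta E^s_\vartheta(\hat\theta_i-\theta_i)^2\le1+\eta_s,\qquad 0\le\eta_s\to0 .$$
Fix $\vartheta$, put $t=\vartheta_i$, and replace this coordinate by an independent $N(t,v^2-1)$ variable, where $v>1$. The posterior mean of $\theta_i$ is $y_i-(y_i-t)/v^2$, and the posterior variance is $1-v^{-2}$. Under this mixture, therefore,
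$$E\big(h_i-(y_i-t)/v^2\big)^2\le\eta_s+v^{-2}.$$
The $N(t,1)$ density is at most $v$ times the $N(t,v^2)$ density. Returning to $\theta_i=t$, we obtain
$$(E^s_\vartheta h_i^2)^{1/2}\le(v\eta_s+v^{-1})^{1/2}+v^{-2}.$$
Letting $s\to\infty$ and then $v\to\infty$ shows that
$$\sup_\vartheta E^s_\vartheta h_i^2\to0 . \tag{11}$$
Since $\hat\theta_i-\theta_i=z_i-h_i$, the index $i$ is exhausted too. By induction outward from $U$, (11) holds for every $i\notin U$.

For $i\in V$ the expectation in (11) does not depend on $s$, so $h_i=0$ almost everywhere. These $L-1$ coordinates thus have risk exactly $1$ at every $\theta$. Now repeat the induction outward from $V$, with no prior on $\theta_U$ and with $\eta_s=0$. It gives $h_i=0$ for every $i$. ∎

**Proof of Theorem 3.** In this proof $C$ denotes absolute constants. A block $B(i,D)$ with $D\in\mathcal D_j$ has at most $L2^{l-j}+N+1$ members at level $l$. By (4), $|B(i,D)|\le2L$.

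*Step 1: the envelope is nearly deterministic.* Fix $l$ and $x$, and put $v=g_l(x)^{-1/2}\ge1$. As a function of $y$, $v$ is the maximum of $1$ and of functions $(wX_+/(\delta L))^{1/2}$, where $0<w\le1$ and $X=\|y_B\|^2-|B|$. Where such a function exceeds $1$ we have $X>\delta L$, and hence $\|y_B\|^2\le3X/\delta$. Its gradient there has norm
$$\Big(\frac w{\delta L}\Big)^{1/2}\frac{\|y_B\|}{\sqrt X}\le\frac{\sqrt3}{\delta\sqrt L}\le\delta .$$
So $v$ is $\delta$-Lipschitz. Put $\bar v=Ev$, $Z=|v-\bar v|$ and $\gamma_l(x)=\bar v^{-2}\le 1$. The Gaussian Poincaré and concentration inequalities give $EZ^2\le\delta^2$ and $\|Z\|_{12}\le C\delta$. Since $\bar v/v\le1+Z$,
$$|g_l(x)-\gamma_l(x)|=\frac Z{\bar v^3}\Big(\frac{\bar v}v+\frac{\bar v^2}{v^2}\Big)\le2\gamma_l(x)^{3/2}Z(1+Z)^2 .$$
Therefore
$$\|g_l(x)-\gamma_l(x)\|_4\le C\delta\,\gamma_l(x)^{3/2}. \tag{12}$$

By (5), the functions $g_l$ satisfy the following two inequalities for every $y$. Taking expectations of $g^{-1/2}$ shows that the $\gamma_l$ do as well:
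$$\gamma_l(x)\le\gamma_{l+1}(x),\qquad \gamma_l(x)\le e^{2^l\mathrm{dist}(x,x')/L}\,\gamma_l(x'). \tag{13}$$
If $x\in D\in\mathcal D_j$ and $l<j$, then $X(l,D)\le\delta Lv^2$. Taking expectations and using $Ev^2\le2\bar v^2$, we get
$$\|\theta_{B(l,D)}\|^2\le2\delta L/\gamma_l(x). \tag{14}$$

*Step 2: expansion of the risk.* Normalize $\|Q\|=1$. Let $\Gamma$ be the set of $\nu$ with level less than $j$ and $I_\nu\cap I\ne\emptyset$. Put $\gamma_\nu=\gamma_l(x_\nu)$, with $g=\gamma=0$ for the constant, and
$$S_1=\sum_{\nu\in\Gamma}\gamma_\nu^2\theta_\nu^2,\qquad S_2=\sum_{\nu\in\Gamma}\gamma_\nu .$$
Write $\hat\theta-\theta=\xi-b-\zeta$, where
$$\xi_\nu=(1-\gamma_\nu)z_\nu,\qquad b_\nu=\gamma_\nu\theta_\nu,\qquad\zeta_\nu=(g_\nu-\gamma_\nu)y_\nu .$$
By (12), $\|\zeta_\nu\|_2\le C\delta\gamma_\nu^{3/2}(|\theta_\nu|+1)$. Hence both $\|\zeta_\nu\|_2$ and $\|\zeta_\nu\|_2^2$ are at most $C\delta(\gamma_\nu^2\theta_\nu^2+\gamma_\nu)$.

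We have $E\xi^TQb=0$ and $\|(Q\xi)_\nu\|_2\le1$. The rows of $Q$ belonging to wavelets outside $\Gamma$ vanish. Using $(1-\gamma_\nu)^2\le1-\gamma_\nu$, we obtain
$$E(\hat\theta-\theta)^TQ(\hat\theta-\theta)\le\operatorname{tr}Q-\sum_\nu Q_{\nu\nu}\gamma_\nu+CS_1+C\delta S_2 . \tag{15}$$

*Step 3: the variance saved at level $j-1$ pays for the bias at all levels.* Fix $x_0\in I$ and put $\gamma_*=\gamma_{j-1}(x_0)>0$. For $\nu=(l,k)\in\Gamma$ and $x\in I$ we have $2^l\mathrm{dist}(x_\nu,x)/L\le N/L+1\le2$. By (13), $\gamma_\nu$ and $\gamma_l(x)$ then differ by a factor of at most $e^2$.

At most three cells $D\in\mathcal D_j$ meet $I$, and their blocks $B(0,D)$ cover $\Gamma$. Consequently
$$\sum_\nu Q_{\nu\nu}\gamma_\nu\ge e^{-2}\varepsilon L\gamma_*,\qquad S_2\le CL\gamma_* .$$

To bound $S_1$, take one of these cells and a point $x\in D\cap I$. Abbreviate $\gamma_l=\gamma_l(x)$ and $\mathcal E_l=\|\theta_{B(l,D)}\|^2$, with $\gamma_{-1}=0$ and $\mathcal E_j=0$. Summation by parts, (13) and (14) give
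$$\sum_{l<j}\gamma_l^2(\mathcal E_l-\mathcal E_{l+1})=\sum_{l<j}\mathcal E_l(\gamma_l^2-\gamma_{l-1}^2)\le4\delta L\sum_{l<j}(\gamma_l-\gamma_{l-1})=4\delta L\gamma_{j-1}.$$
The contribution of $\Gamma\cap B(0,D)$ to $S_1$ is at most $e^4$ times this quantity, and $\gamma_{j-1}\le e\gamma_*$. Thus $S_1\le C\delta L\gamma_*$.

By (15), the risk is at most $\operatorname{tr}Q-L\gamma_*(e^{-2}\varepsilon-C\delta)$. This is less than $\operatorname{tr}Q$ if $c_0$ is small enough. ∎

**Proof of Corollary 1.** By subdividing $I$, we may assume $L2^{-j}\le|I|\le2L2^{-j}$. Let $Q$ be the Gram matrix in $L_2(I)$ of the $m$-th derivatives of the constant and of the wavelets of level less than $j$.

For $m=0$, orthonormality gives $\|Q\|\le1$. For $m\ge1$, bounded overlap of the supports gives $\|\sum_kc_k\psi_{lk}^{(m)}\|_2\le C2^{lm}\|c\|$. Summing over levels yields $\|Q\|\le C2^{2jm}$.

At least $L/2-N-1\ge L/4$ wavelets of level $j-1$ are supported in $I$. Each contributes $2^{2(j-1)m}\|\psi^{(m)}\|_2^2>0$ to the diagonal. So $Q$ is $\varepsilon$-spread with $\varepsilon$ depending only on $\psi$ and $m_0$, and Theorem 3 applies. ∎

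The proofs of Theorems 4 and 5 share a lemma. From here on, constants may depend on $\psi$, $\delta$ and the function class. Put $e_\nu=\hat\theta_\nu-\theta_\nu$ and $b_0=\delta^2L/26$. Call $\nu=(l,k)$ *active* if
$$\|\theta_{B(i,D)}\|^2>b_0\,e^{2^l\mathrm{dist}(x_\nu,D)/L}\quad\text{for some }(i,D)\text{ with }i\ge l . \tag{16}$$
This property is not random.

**Lemma 2**

*(a) Let $l<J$ and $D\in\mathcal D_{\max(l+1,j_0)}$. The sum of $Ee_\nu^2$ over the $\nu$ of level $l$ with $x_\nu\in D$ is at most $7L$.*

*(b) With probability at least $1-n^{-4}$, $\hat\theta_\nu=0$ for all inactive $\nu$.*

*(c) For every $\nu$, $Ee_\nu^2\le\theta_\nu^2+1$. For inactive $\nu$, $Ee_\nu^2\le\theta_\nu^2+2n^{-2}$.*

**Proof.** (a) There are at most $L/2$ such $\nu$. They belong to $B(l,D)$ and satisfy $g_\nu\le\min\{1,\delta L/X_+\}$, where $X=X(l,D)$. Hence
$$\sum g_\nu^2y_\nu^2\le\min\{1,\delta L/X_+\}\,(X+2L)\le3L .$$
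Now use $e_\nu^2\le2z_\nu^2+2g_\nu^2y_\nu^2$.

(b) Laurent and Massart (2000) show that $P(\chi_k^2-k\ge2\sqrt{kx}+2x)\le e^{-x}$. Take $x=\delta^2L/256$, which is at least $5\log n$ by (4). There are at most $2nJ/L\le n$ blocks. So, with probability at least $1-n^{-4}$, every block satisfies $\|z_B\|^2\le|B|+\delta L/4$. On this event,
$$\|y_B\|^2-|B|\le\Big(1+\frac\delta{12}\Big)\|z_B\|^2+\frac{13}\delta\|\theta_B\|^2-|B|\le\frac{\delta L}2+\frac{13}\delta\|\theta_B\|^2 .$$
By (5), $g_\nu<1$ then implies (16).

(c) This follows from (10), part (b) and the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 4.** The last assertion follows from Lemma 2(b), since no coefficient of a constant function is active. For $p\ge2$ we have $B^\alpha_{p,q}(M)\subset B^\alpha_{2,\infty}(M)$, so we may assume $p\le2$.

Let $R_l=\sum_kEe_{lk}^2$. By Lemma 2(a), $R_l\le7L$ for $l<j_0$, and $R_l\le14\cdot2^l$ for $j_0\le l<J$.

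We need a second bound for $j_0\le l<J$. For $D\in\mathcal D_{l+1}$, let $\mathcal E_D$ be the sum of $\theta_\nu^2$ over all $\nu$ with level in $[l,J)$ and $I_\nu\cap D\neq\emptyset$. Each such $I_\nu$ meets at most two cells. Since $p\le2$,
$$\sum_D\mathcal E_D^{p/2}\le2\sum_{i\ge l}\sum_k|\theta_{ik}|^p\le Cn^{p/2}2^{-lsp}. \tag{17}$$

Every cell occurring in (16) lies in a cell of $\mathcal D_{l+1}$. Thus, if $\nu$ is active at level $l$, there is $D\in\mathcal D_{l+1}$ with $\mathcal E_D>b_0$ and $\mathrm{dist}(x_\nu,D)<2|D|\log(\mathcal E_D/b_0)$. For a given $D$, the number of cells containing such points is at most
$$3+4\log(\mathcal E_D/b_0)\le C(\mathcal E_D/L)^{p/2}.$$
Each of these cells contributes at most $7L$ to $R_l$.

If a cell $D$ contains no active $x_\nu$ of level $l$, then
$$\|\theta_{B(l,D)}\|^2\le\min(b_0,\mathcal E_D)\le L^{1-p/2}\mathcal E_D^{p/2},$$
and Lemma 2(c) applies to its coefficients. Combining these facts with (17),
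$$R_l\le C\min\{2^l,\ L^{1-p/2}n^{p/2}2^{-lsp}\}+2^{l+1}n^{-2}.$$
Since $s>0$ and $1+sp=p(1+2\alpha)/2$, summing the two geometric series gives
$$\sum_{l<J}R_l\le Cn^{\frac1{1+2\alpha}}L^{\frac{2/p-1}{1+2\alpha}} .$$
The risk of $\hat f$ equals $n^{-1}(1+\sum_lR_l)+\|f-P_Jf\|_2^2$. The last term is at most $Cn^{-2s}$. It is negligible, because $s=\alpha$ if $p=2$, and $s\ge1/2$ if $p<2$ and $\alpha\ge1/p$. ∎

**Proof of Theorem 5.** Let $l_1$ and $l_2$ be the least integers with
$$2^{l_1}\ge(n/L)^{1/(1+2\alpha)},\qquad 2^{l_2}\ge KL2^{l_1},$$
where $K$ is a large constant. We first show that $\nu=(l,k)$ is inactive if $l\ge l_2$ and $t_0\in I_\nu$.

Put $h=L2^{-l}$, so that $nh^{1+2\alpha}\le LK^{-1-2\alpha}$. Take a block $B=B(i,D)$ with $i\ge l$, and let $u=\mathrm{dist}(x_\nu,D)/h$. We have $|D|\le h/2$ and $N2^{-l}\le h/4$. So all wavelets of $B$ are supported within $(u+1)h$ of $t_0$.

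If $(u+1)h\le h_0$, the vanishing moments and Bessel's inequality give
$$\|\theta_B\|^2\le2nM^2\big((u+1)h\big)^{1+2\alpha}\le b_0e^u,$$
provided $K$ is large enough. If $(u+1)h>h_0$, then $u$ exceeds a positive power of $n$, and $\|\theta_B\|^2\le nM^2\le b_0e^u$ for large $n$. Hence (16) fails.

At each level, at most $N+1$ wavelets are nonzero at $t_0$, and each is bounded by $C2^{l/2}$. For $l\ge l_1$ their coefficients satisfy $|\theta_\nu|\le C\sqrt n\,2^{-l(\alpha+1/2)}$. Apply Minkowski's inequality, using Lemma 2(a) for $l<l_1$ and Lemma 2(c) for $l\ge l_1$. The root mean squared error of $\hat f(t_0)$ as an estimator of $P_Jf(t_0)$ is at most
$$\frac C{\sqrt n}\Big(1+\sum_{l<l_1}2^{l/2}\sqrt L+\sum_{l<l_2}2^{l/2}+\sum_{l\ge l_1}\sqrt n\,2^{-l\alpha}+\sum_{l<J}\frac{2^{l/2}}n\Big)\le C\Big(\frac Ln\Big)^{\frac\alpha{1+2\alpha}} .$$
Finally, the kernel of $P_J$ is bounded by $Cn$, vanishes beyond distance $N/n$, and reproduces polynomials of degree less than $r$. So $|P_Jf(t_0)-f(t_0)|\le Cn^{-\alpha}$. ∎

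**Proof of Theorem 6(i).** Choose $1<\mu<\lambda<1+\kappa$ with $cH(\mu)>\beta$. Constants $\rho>1$ and $0<\eta\le\min\{1,\sqrt\lambda-\sqrt\mu\}$ will be fixed below. Put $L=\lceil c\log n\rceil$, and let $\mathcal A$ consist of the runs of $L,\dots,2L-1$ points. Since $\Delta\le4L^2$, Lemma 1 applies for large $n$.

Divide the design into consecutive bins of between $\lceil\sqrt n\rceil$ and $2\lceil\sqrt n\rceil$ points. Let $\Pi$ average within bins, and put $x=Y-\Pi Y$. Let $g_i=g_i(x)$ be given by (2). Let $u_i$ be the point of $[-\eta,\eta]$ closest to $\tilde f_i-(\Pi Y)_i$. Define
$$\hat f_i=(1-g_i)Y_i+g_i\big((\Pi Y)_i+u_i\big)=Y_i-g_i(x_i-u_i). \tag{18}$$

*The local risk.* If the minimum in (2) is attained by a block $B$, then $\|x_B\|^2\ge L/g_i$, and the gradient of $g_i$ in $x$ has norm $2g_i/\|x_B\|$. The map $Y\mapsto x$ is a contraction. So, as a function of $Y$,
$$|\partial_ig_i|\le2g_i^{3/2}L^{-1/2},\qquad |x_i\partial_ig_i|\le L^{-1/2}(g_i^2x_i^2+g_i). \tag{19}$$
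In particular, $\log g_i$ is $1$-Lipschitz in $z_i$ once $L\ge4$. Conditioning on the other errors gives
$$E|z_i|g_i\le C_0Eg_i,\qquad C_0=E\big(|z_i|e^{|z_i|}\big)\big/Ee^{-|z_i|}.$$
This bound handles the term in $u$ without differentiating $\tilde f$.

For $A\in\mathcal A$, the risk on $A$ minus $|A|$ equals
$$E\sum_{i\in A}\big[g_i^2(x_i-u_i)^2-2z_ig_ix_i+2z_ig_iu_i\big].$$
The first term is at most $(1+\eta)g_i^2x_i^2+2\eta g_i$. For the second, Stein's identity gives
$$Ez_ig_ix_i=E\big[(1-\Pi_{ii})g_i+x_i\partial_ig_i\big],\qquad\Pi_{ii}\le n^{-1/2}.$$
The third has expectation at most $2\eta C_0Eg_i$. Now use (19), and (9) with $x$ in place of $y$. The excess risk is at most
$$\big[(1+\eta)\lambda\rho-2+2(1+C_0)\eta+o(1)\big]\,E\sum_{i\in A}g_i ,$$
where $o(1)$ does not depend on $f$, $A$ or $\tilde f$.

Since $\lambda<1+\kappa$, we can fix $\rho$ and $\eta$ so that the bracket is less than $\kappa-1$ for large $n$. As $0<g_i\le1$ and $\kappa\ge1$, the risk on $A$ is then less than $\kappa|A|$. Longer runs are disjoint unions of members of $\mathcal A$.

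*The cost.* For large $n$, every $f\in\mathcal F$ oscillates by at most $\eta/2$ on each bin. The event $G=\{\max_i|(\Pi z)_i|\le\eta/2\}$ satisfies $P(G^c)\le2ne^{-\eta^2\sqrt n/8}$.

On $G$ we have $|(\Pi Y)_i-f_i|\le\eta$ for all $i$. Thus $(\Pi Y)_i+u_i$ is the projection of $\tilde f_i$ onto an interval containing $f_i$. Also $|x_i-z_i|\le\eta$ for all $i$, so $g_i<1$ implies the event $F_i$ of Lemma 1. By (18) and convexity, on $G$,
$$(\hat f_i-f_i)^2\le(\tilde f_i-f_i)^2+z_i^21_{F_i}.$$
On $G^c$ we use $|\hat f_i-f_i|\le|z_i|+|(\Pi z)_i|+2\eta$. By Lemma 1,
$$E(\hat f_i-f_i)^2\le E(\tilde f_i-f_i)^2+8\mu L^2n^{-cH(\mu)}+CP(G^c)^{1/2}.$$
The last two terms are $o(n^{-\beta})$. ∎

The lower bound rests on the following lemma.

**Lemma 3** *Let $t>\kappa$. For all sufficiently large $L$, every estimator of $\theta\in\mathbb R^L$ from $y\sim N(\theta,\mathrm{Id}_L)$, possibly randomized, whose maximum risk is at most $\kappa L$ satisfies*
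$$E_0\|\hat\theta\|^2\ge e^{-LH(1+t)} .$$

**Proof.** Choose $\kappa<s'<s<t$. Let $P_1$ be the law under the prior $\theta\sim N(0,s\,\mathrm{Id}_L)$. With probability tending to one, $\|\theta\|\ge\sqrt{s'L}+1$. If in addition $\|\hat\theta\|<1$, the loss is at least $s'L$. By Markov's inequality,
$$P_1(\|\hat\theta\|\ge1)\ge1-\kappa/s'-o(1).$$
The likelihood ratio of $y$ satisfies
$$\frac1L\log\frac{dP_1}{dP_0}=\frac{s\|y\|^2}{2(1+s)L}-\frac12\log(1+s)\to H(1+s)$$
in $P_1$-probability. Since $H(1+s)<H(1+t)$, a change of measure gives $P_0(\|\hat\theta\|\ge1)\ge e^{-LH(1+t)}$ for large $L$, uniformly in the estimator. ∎

**Proof of Theorem 6(ii) and the Remark of Section 6.** Choose $t>\kappa$ with $cH(1+t)<\beta$. The risk bound passes to disjoint unions of runs. So we may replace $L_n$ by its largest multiple $L$ not exceeding $c\log n$, and then $L\to\infty$.

Take $\lfloor n/L\rfloor$ disjoint runs of length $L$. Apply Lemma 3 to each, with $f=0$ outside the run, so that the other observations act as randomization. At $f=0$ this gives
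$$\frac1n\sum_iE\hat f_i^2\ge\frac1{2L}\,n^{-cH(1+t)},$$
which proves (ii).

In model (1), choose $1<\kappa<t$ with $cH(1+t)<\beta$, and pass to the multiple $L$ as before. An interval $I$ of length $L/n$ contains the supports of $L'$ scaling functions $\phi_{Jk}$, where $L-N-1\le L'\le L$. By Bessel's inequality and (7), their normalized coefficients are estimated with total risk at most
$$\sum_k\int_I\phi_{Jk}^2\le L+N+1\le\kappa L'$$
for large $n$. Applying Lemma 3 on $\lfloor n/L\rfloor$ disjoint intervals gives $E\|\hat f\|_2^2\ge(2L)^{-1}n^{-cH(1+t)}$ at $f=0$. ∎
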